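# The complexity of relatively monotone variational inequalities with unknown weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities with an $L$-Lipschitz cost mapping over a product of $m$ closed convex sets of diameter at most $D$ in Hilbert spaces. For relatively monotone mappings, one method solves every block to accuracy $\varepsilon$ with $\tilde O(mLD/\varepsilon)$ evaluations and projections. Neither the method nor the bound involves the weights. In high dimension the bound is optimal up to a squared logarithm, even for randomized methods that know the weights. In finite dimension, the number of evaluations, projections and real arithmetic operations can be made polynomial in the dimension and $\log(LD/\varepsilon)$, again uniformly in the weights. This last result fails for relatively pseudomonotone mappings if the method is deterministic and the values have a fixed absolute accuracy.

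*Keywords:* Variational inequalities; Product sets; Relative monotonicity; Oracle complexity; Nash equilibria

## 1. Introduction

Variational inequalities (VIs) over product sets describe equilibria of interacting agents. Often the cost mapping is not monotone, but becomes so when its blocks are multiplied by suitable positive weights. A strict form of this property is Rosen's condition for concave games [13]. Konnov [8] introduced relative monotonicity and relative pseudomonotonicity for general product sets and proved existence theorems; see [3] for further work in that direction. He also proposed to solve such VIs by applying a standard method to the weighted mapping, and asked for rules to verify these properties.

This approach meets two obstacles. The weights are usually unknown. Moreover, the ratio $\kappa$ of the largest weight to the smallest may be exponential in the number $m$ of blocks, and the estimates for monotone VIs [6,10], applied to the weighted mapping, grow linearly in $\kappa$. Methods that ignore the weights, such as the proximal point method [12], still converge. Their estimates, however, hold in a weighted norm, which says little about blocks of small weight. Weighted norms also underlie recent work on harmonic games [9]. Unknown payoff scales are treated in [14], for zero-sum games and correlated equilibria. The closest result is the ellipsoid method of Anagnostides, Farina, Sandholm and Zhang [2], which extends to a weighted Minty condition when the weights are bounded away from zero. We know of no earlier complexity bound for general relatively monotone VIs that is independent of $\kappa$.

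This paper removes both obstacles for Lipschitz mappings on bounded sets. Let $L$ be the Lipschitz constant, $D$ a bound on the diameters of the blocks, and $\varepsilon$ the accuracy required in every block.

- In high dimension, the complexity of relatively monotone VIs is
$$\frac{LD}{\varepsilon}\,\min\{m,\ 1+\ln\kappa\}$$
up to a factor $O(\ln^2(mLD/\varepsilon))$, provided $LD/\varepsilon\ge192$ (Theorems 1 and 2). The upper bound is attained by a method that uses no information on the weights and tolerates errors in the mapping. The lower bound holds even when the weights are given.
- In dimension $n$, relatively monotone VIs can be solved with a number of evaluations, projections and real arithmetic operations polynomial in $n$ and $\ln(LD/\varepsilon)$, whatever the weights (Theorem 3).
- For relatively pseudomonotone VIs, a deterministic method that receives values with any fixed absolute accuracy may need $2^m-1$ evaluations, although $n=m$ and $\ln(LD/\varepsilon)=O(m)$ (Theorem 4).

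The main device is a dead zone that widens at each iteration. It absorbs all errors and brings the blocks to rest in the order of their weights, although this order is unknown. Dead zones of fixed width appear in optimization under the name of dry friction [1].

We use subscripts for blocks and superscripts for different vectors. We write $t_+=\max\{t,0\}$, and $e^s$ for the coordinate vectors of $\mathbb R^m$. The symbols $\Pi_C$ and $N_C$ denote the projection onto a closed convex set $C$ and its normal cone. All constants in $O(\cdot)$ are absolute.

## 2. Basic definitions

Let $M=\{1,\dots,m\}$. For $s\in M$, let $K_s$ be a nonempty closed convex set of diameter at most $D$ in a real Hilbert space $X_s$. Put $X=\prod_sX_s$ and $K=\prod_sK_s$. For $x\in X$, set
$$|x|=(\|x_s\|)_{s\in M}\in\mathbb R^m,\qquad \|x\|^2=\sum_s\|x_s\|^2,\qquad \|x\|_\infty=\max_s\|x_s\|.$$
Throughout, $G=(G_s):K\to X$ is $L$-Lipschitz in the norm $\|\cdot\|$. The problem is to find $x^*\in K$ such that
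$$\langle G_s(x^*),y_s-x_s^*\rangle\ge0\qquad\forall y_s\in K_s,\ s\in M.\tag{1}$$
We fix $0<\varepsilon\le LD$ and put
$$Q=LD/\varepsilon,\qquad \ell=\ln(5mQ).$$

**Definition 1.** A point $x\in K$ is an *$\varepsilon$-solution* of (1) if
$$r_s(x):=\operatorname{dist}\big(0,\,G_s(x)+N_{K_s}(x_s)\big)\le\varepsilon\qquad\forall s\in M.$$

Every $\varepsilon$-solution satisfies
$$\langle G_s(x),x_s-y_s\rangle\le\varepsilon D\qquad\forall y_s\in K_s,\ s\in M.\tag{2}$$

A method knows $K$, $L$, $D$ and $\varepsilon$, and may project onto $K$. It learns about $G$ from a *$\delta$-oracle*, which returns, for $x\in K$, a vector $\tilde G(x)$ with $\|\tilde G(x)-G(x)\|\le\delta$. Each call is one *evaluation*. The oracle is exact if $\delta=0$.

**Definition 2** (Konnov [8]). The mapping $G$ is

(a) *relatively monotone* if there is a positive vector $\alpha$ such that, for all $x,y\in K$,
$$\sum_s\alpha_s\langle G_s(x)-G_s(y),x_s-y_s\rangle\ge0;$$

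(b) *relatively pseudomonotone* if there are positive vectors $\alpha,\beta$ such that, for all $x,y\in K$,
$$\sum_s\beta_s\langle G_s(y),x_s-y_s\rangle\ge0\ \Longrightarrow\ \sum_s\alpha_s\langle G_s(x),x_s-y_s\rangle\ge0.$$

We put $\kappa(\alpha)=\max_s\alpha_s/\min_s\alpha_s$. Using $\alpha_sG_s(x)-\beta_sG_s(y)$ in (a) gives nothing more: exchanging $x$ and $y$ and adding yields (a) with the weights $\alpha+\beta$.

Our first result holds for a larger class. A norm $\nu$ on $\mathbb R^m$ is *monotone* if $|a_s|\le|b_s|$ for all $s$ implies $\nu(a)\le\nu(b)$. Put $\kappa(\nu)=(\max_s\nu(e^s)/\min_s\nu(e^s))^2$.

**Definition 3.** Let $\nu$ be a monotone norm. The mapping $G$ is *$\nu$-monotone* if, for all $x\ne y$ in $K$, with $d=|x-y|$, there is $w\ge0$ such that $w\cdot d=\nu(d)$, $w\cdot a\le\nu(a)$ for all $a$, and
$$\sum_{s:\,d_s>0}\frac{w_s}{d_s}\langle G_s(x)-G_s(y),x_s-y_s\rangle\ge0.$$

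This is a form of accretivity; compare [5]. A relatively monotone mapping is $\nu$-monotone for $\nu(a)=(\sum_s\alpha_sa_s^2)^{1/2}$, with $w_s=\alpha_sd_s/\nu(d)$. In that case $\kappa(\nu)=\kappa(\alpha)$.

For $u\in X$, the mapping $y\mapsto\Pi_K(u-G(y)/(2L))$ is a $\frac12$-contraction of $K$. Denote its fixed point by $P(u)$. Thus
$$2L(u-P(u))\in G(P(u))+N_K(P(u)).\tag{3}$$
As in [10], we approximate $P(u)$ by iteration. Given $0<\rho\le D$ and $y^0\in K$, put
$$y^{i+1}=\Pi_K\big(u-\tilde G(y^i)/(2L)\big),\qquad k=1+\lceil\log_2(2\sqrt m\,D/\rho)\rceil,\qquad P_\rho(u)=y^k.\tag{4}$$

**Lemma 1.** *If $\delta\le L\rho/2$, then $p=P_\rho(u)$ satisfies*
$$\|p-P(u)\|\le\rho,\qquad r_s(p)\le2L\|u_s-p_s\|+3L\rho\quad\forall s\in M.$$

**Proof.** We have $\|y^{i+1}-P(u)\|\le\frac12\|y^i-P(u)\|+\delta/(2L)$. Hence $\|y^i-P(u)\|\le2^{-i}\sqrt mD+\delta/L$, which is at most $\rho$ for $i\ge k-1$. Next, $2L(u-p)-\tilde G(y^{k-1})\in N_K(p)$, and $\|G(p)-\tilde G(y^{k-1})\|\le2L\rho+\delta\le3L\rho$. □

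**Lemma 2.** *If $G$ is $\nu$-monotone, then $\nu(|P(u)-P(u')|)\le\nu(|u-u'|)$ for all $u,u'\in X$.*

**Proof.** Let $p=P(u)\ne p'=P(u')$ and $d=|p-p'|$. By (3) and the monotonicity of $N_{K_s}$,
$$d_s^2+\frac1{2L}\langle G_s(p)-G_s(p'),p_s-p_s'\rangle\le\|u_s-u_s'\|\,d_s.$$
Multiply by $w_s/d_s$ and sum over the $s$ with $d_s>0$. This gives $\nu(d)\le w\cdot|u-u'|\le\nu(|u-u'|)$. □

## 3. Dimension-free complexity results

Set
$$\lambda=\frac1{5Q},\qquad \rho=\frac{D}{(5mQ)^5},\qquad \tau_j=3\rho j,\qquad H=1+\Big\lceil\frac1\lambda\ln\frac{mD}\rho\Big\rceil.$$

**Method.** Choose $c\in K$ and put $x^0=c$. For $j=0,1,\dots$, compute
$$u^j=x^j+\lambda(c-x^j),\qquad p^j=P_\rho(u^j).$$
Then, for each $s\in M$, move from $x^j_s$ towards $p_s^j$ by the distance
$$d^j_s=\big(\|p_s^j-x_s^j\|-\tau_j\big)_+,$$
and call the resulting point $x_s^{j+1}$.

All iterates lie in $K$, and
$$d^j=|x^{j+1}-x^j|,\qquad\|x^{j+1}-p^j\|_\infty\le\tau_j.\tag{5}$$

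**Lemma 3.** *Let $G$ be $\nu$-monotone and $\delta\le L\rho/2$. Then $d^j=0$ for all $j\ge j^*$, where*
$$j^*=\min\Big\{mH,\ 1+\Big\lceil\frac1\lambda\ln\frac{\sqrt{\kappa(\nu)}\,mD}{\rho}\Big\rceil\Big\}.$$

**Proof.** Put $\omega_s=\nu(e^s)$ and number the blocks so that $\omega_1\ge\dots\ge\omega_m$. The proof has three steps.

(i) *The errors are absorbed.* Let $b^j=|P(u^{j+1})-P(u^j)|$. Since $u^{j+1}-u^j=(1-\lambda)(x^{j+1}-x^j)$, Lemma 2 gives $\nu(b^j)\le(1-\lambda)\nu(d^j)$. By (5) and Lemma 1,
$$\|p_s^{j+1}-x_s^{j+1}\|\le\|p_s^{j+1}-p_s^j\|+\tau_j\le b_s^j+2\rho+\tau_j.$$
As $\tau_{j+1}=\tau_j+3\rho$, we obtain
$$d_s^{j+1}\le(b_s^j-\rho)_+,\qquad\text{and hence}\qquad \nu(d^{j+1})\le(1-\lambda)\nu(d^j).\tag{6}$$

(ii) *If $\nu(d^j)\le\rho\omega_s$, then $d_s^i=0$ for all $i>j$.* Indeed, for $i\ge j$ we have
$$\omega_sb^i_s\le\nu(b^i)\le\nu(d^i)\le\nu(d^j)\le\rho\omega_s.$$
So $b_s^i\le\rho$, and (6) gives $d_s^{i+1}=0$.

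(iii) *For each $s$, we have $d_s^j=0$ for all $j\ge sH$.* Suppose this holds for the blocks $1,\dots,s-1$. These blocks do not move at step $(s-1)H$, and the others move by at most $D$. Therefore
$$\nu(d^{(s-1)H})\le D\sum_{t\ge s}\omega_t\le mD\omega_s.$$
By (6) and the choice of $H$, it follows that $\nu(d^{sH-1})\le\rho\omega_s$. Now (ii) proves the assertion for $s$.

Thus $d^j=0$ for $j\ge mH$. Also $\nu(d^j)\le e^{-\lambda j}mD\omega_1$ and $\omega_1=\sqrt{\kappa(\nu)}\,\omega_m$, so the other bound follows from (ii). □

**Theorem 1.** *Let $G$ be relatively monotone with weights $\alpha$, or more generally $\nu$-monotone for some monotone norm $\nu$. Let $\kappa$ denote $\kappa(\alpha)$ or $\kappa(\nu)$, and let $\delta\le\frac12LD(5mQ)^{-5}$. Stop the Method at the first $j$ with $d^j=0$. Then $p^j$ is an $\varepsilon$-solution, and the number of evaluations and projections is*
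$$O\big(Q\,\ell\,\min\{m\ell,\ \ell+\ln\kappa\}\big).$$
*In particular, it is $O(mQ\ell^2)$ for all weights. The Method uses none of $\alpha$, $\nu$, $\kappa$.*

**Proof.** Put $z=5mQ=m/\lambda\ge5$, so that $\ell=\ln z$ and $\rho=Dz^{-5}$. Since $mD/\rho\le z^6$, we have $H\le7\ell/\lambda$. Hence, for $j\le mH$,
$$\tau_j\le21Dz^{-4}\ln z\le D/z\le\lambda D.$$
Also $3\rho\le\lambda D$.

Suppose $j\le mH$ and $d^j=0$. Then $\|p^j-x^j\|_\infty\le\tau_j$, so $\|u^j-p^j\|_\infty\le2\lambda D$. Lemma 1 gives
$$r_s(p^j)\le4L\lambda D+3L\rho\le5L\lambda D=\varepsilon\qquad\forall s\in M.$$
By Lemma 3, the Method stops at some $j\le j^*\le mH$. Each iteration takes $k=O(\ell)$ evaluations and projections, and $j^*=O(Q\min\{m\ell,\ell+\ln\kappa\})$. □

**Remark 1.** The proof shows that $p^j$ is an $\varepsilon$-solution whenever $j^*\le j\le mH$. So one may omit the stopping test and return $p^{mH}$. The Method is then uncoupled: block $s$ needs only $K_s$, its own values $\tilde G_s$ at the common test points, and the constants $m,L,D,\varepsilon$.

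We now show that the factor $\min\{m,1+\ln\kappa\}$ is unavoidable. The construction uses shift chains, which are familiar from fixed point problems [11], hidden by random frames as in [15]. The chains are joined by amplifiers, which monotonicity forbids but relative monotonicity allows.

**Theorem 2.** *Let $Q\ge192$ and $\kappa\ge1$. Put*
$$b=\min\{m,1+\lfloor\log_4\kappa\rfloor\},\qquad h=\lfloor Q/192\rfloor,\qquad N=bh.$$
*Let each $K_s$ be a ball of diameter $D$ in $\mathbb R^{n_0}$, where $n_0\ge h+512h^3\ln(4N^2)$. There are weights $\alpha$ with $\kappa(\alpha)\le\kappa$ that have the following property. For every randomized method making fewer than $N$ exact evaluations, there is an $L$-Lipschitz mapping $G$, relatively monotone with the weights $\alpha$, for which the output violates (2) with probability at least $3/4$.*

**Proof.** Center the balls at the origin and put
$$R=D/2,\qquad a=\frac{R}{2\sqrt h},\qquad\gamma=\frac a{8h}.$$
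Let $v^1,\dots,v^N$ be orthonormal vectors, with $v^l$ in the block $X_{\lceil l/h\rceil}$, and write $\xi_l(x)=\langle x,v^l\rangle$. Let $c_l=2$ if $h$ divides $l$, and $c_l=1$ otherwise. Define
$$t_1=a,\qquad t_{l+1}(x)=\min\{a,\ c_l(\xi_l(x)-\gamma)_+\}\quad(1\le l<N),$$
$$T(x)=\sum_{l=1}^Nt_l(x)v^l,\qquad G(x)=\frac L3\,(x-T(x)).$$

(i) *$G$ belongs to the class.* The mapping $T$ is $2$-Lipschitz, so $G$ is $L$-Lipschitz. Let $\alpha_s=4^{1-s}$ for $s\le b$ and $\alpha_s=1$ for $s>b$. The factor $c_l=2$ occurs only when $v^{l+1}$ lies in the block after that of $v^l$, where the weight is four times smaller. Hence $T$ is nonexpansive in the norm $(\sum_s\alpha_s\|x_s\|^2)^{1/2}$, and $G$ is relatively monotone with the weights $\alpha$.

(ii) *If $x$ satisfies (2), then $\xi_N(x)>\gamma$.* We have $\|T_s(x)\|\le a\sqrt h=R/2$. If $G_s(x)\ne0$, take
$$y_s=T_s(x)-\frac R2\,\frac{G_s(x)}{\|G_s(x)\|}\in K_s$$
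in (2). This gives $\|G_s(x)\|\le4\varepsilon$. Thus $\|x_s-T_s(x)\|\le12\varepsilon/L$ for every $s$, and
$$\sum_{l=(s-1)h+1}^{sh}|\xi_l-t_l|\le\frac{12\sqrt h\,\varepsilon}L\le\frac a4\qquad(s\le b).$$
Suppose $t_{(s-1)h+1}=a$, as is the case for $s=1$. Using $t_{l+1}\ge\min\{a,\xi_l-\gamma\}$ successively along the block, we get
$$\xi_{sh}-\gamma\ge a-a/4-h\gamma>a/2.$$
If $s<b$, this implies $t_{sh+1}=a$. By induction, $\xi_N>\gamma$.

(iii) *The method does not reach $v^N$.* Choose the frames in the different blocks uniformly and independently. We may assume that the method evaluates $G$ at $x^1,\dots,x^{N-1}$ and returns $x^N\in K$. Consider an auxiliary run in which the $j$th answer is
$$\frac L3\Big(x^j-\sum_{l\le j}t_l(x^j)v^l\Big).$$
In this run, $x^j$ depends only on $v^1,\dots,v^{j-1}$ and the random choices of the method. Given these, each $v^l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n_0-h$.

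A cap $\{\langle v,e\rangle\ge t\}$ on the unit sphere of $\mathbb R^q$, with $\|e\|=1$, has normalized measure at most $e^{-qt^2/2}$ [4, Lemma 2.2]. Since $\gamma/R=1/(16h^{3/2})$,
$$\Pr\{\xi_l(x^j)>\gamma\}\le\exp\Big(-\frac{n_0-h}{512h^3}\Big)\le\frac1{4N^2}\qquad(l\ge j).$$
So with probability at least $3/4$ we have $\xi_l(x^j)\le\gamma$ for all $l\ge j$ and all $j$. On this event every auxiliary answer equals $G(x^j)$, so the true run coincides with the auxiliary one. By (ii), $x^N$ then violates (2). Averaging over the frames, we find one choice of frames with the required property. □

## 4. Polynomial solvability

The next lemma shows that, after a small regularization, the weights need only a polynomial number of digits. It holds in any dimension.

**Lemma 4.** *Let $G$ be relatively monotone and $0<\mu\le L$. Then $G+\mu I$ is relatively monotone with weights $\beta$ such that*
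$$\kappa(\beta)\le(mL/\mu)^{2(m-1)}.$$

**Proof.** Number the blocks so that $\alpha_1\ge\dots\ge\alpha_m$. Put $\theta=\mu/(mL)$ and
$$\beta_1=\alpha_1,\qquad\beta_{s+1}=\beta_s\max\{\alpha_{s+1}/\alpha_s,\ \theta^2\}.$$
Then $\beta$ is nonincreasing and $\kappa(\beta)\le\theta^{-2(m-1)}$. The ratios $c_s=\beta_s/\alpha_s$ are nondecreasing, and $c_{i+1}>c_i$ only if $\beta_{i+1}=\theta^2\beta_i$.

Fix $x,y\in K$ and put $\Delta=x-y$. Let $\Delta_{\le i}$ and $\Delta_{>i}$ be the corresponding groups of blocks, and let $\|\Delta\|_\beta^2=\sum_s\beta_s\|\Delta_s\|^2$. Set
$$S_i=\sum_{s>i}\alpha_s\langle G_s(x)-G_s(y),\Delta_s\rangle.$$
The point $z=(y_{\le i},x_{>i})$ lies in $K$. Relative monotonicity for the pair $z,y$, together with $\|G(x)-G(z)\|\le L\|\Delta_{\le i}\|$, gives
$$S_i\ge-L\|\Delta_{\le i}\|\Big(\sum_{s>i}\alpha_s^2\|\Delta_s\|^2\Big)^{1/2}.$$
Suppose $c_{i+1}>c_i$. For $s>i$ we have $c_{i+1}\alpha_s\le\beta_s\le\beta_{i+1}$. Hence
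$$(c_{i+1}-c_i)S_i\ge-L\sqrt{\beta_{i+1}/\beta_i}\;\|\Delta_{\le i}\|_\beta\|\Delta_{>i}\|_\beta\ge-\frac{L\theta}2\|\Delta\|_\beta^2.$$
Since $S_0\ge0$, summation by parts yields
$$\sum_s\beta_s\langle G_s(x)-G_s(y),\Delta_s\rangle=S_0+\sum_{i=1}^{m-1}(c_{i+1}-c_i)S_i\ge-\mu\|\Delta\|_\beta^2.\qquad\square$$

In the rest of this section, $X$ has finite dimension $n\ge m$. Arithmetic operations, including square roots, are performed on real numbers. The following lemma is a variant of the method of [2], whose change of variables it uses. We give a proof for our setting.

**Lemma 5.** *Let a number $\kappa$ be given. Suppose there are $x^*\in K$ and positive weights $\alpha$ with $\kappa(\alpha)\le\kappa$ such that*
$$\sum_s\alpha_s\langle G_s(y),y_s-x_s^*\rangle\ge0\qquad\forall y\in K.\tag{7}$$
*Let $\delta\le LD/(600m\kappa Q^2)$. Then an $\varepsilon$-solution can be found in $O(n^2(\ell+\ln\kappa))$ steps. Each step takes $O(\ell+\ln\kappa)$ evaluations and projections and $O(n^2+n(\ell+\ln\kappa))$ arithmetic operations.*

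**Proof.** After a translation and scaling, we may assume that $0\in K$, $L=D=1$ and $1\le\alpha_s\le\kappa$. Put $\sigma=\varepsilon^2/(300m)$ and $\rho=\sigma/\kappa$. Let $B\subset\mathbb R^{m+n}$ be the ball of radius $\sigma$ about
$$v^*=\big(\alpha,(\alpha_sx_s^*)_{s\in M}\big).$$
It lies in the ball of radius $2\kappa\sqrt m$ about the origin, and in the convex set
$$C=\{(a,z):\ a_s\ge1/2,\ \|z_s\|\le2a_s\ \ \forall s\in M\}.$$

Run the central-cut ellipsoid method from the larger ball. If the current center $(a,z)$ is outside $C$, cut by a violated constraint. Otherwise, put $u_s=z_s/a_s$ and compute $p=P_\rho(u)$. If $\|u-p\|_\infty\le\varepsilon/4$, then $p$ is an $\varepsilon$-solution by Lemma 1, and we stop.

If not, consider the linear function
$$f(a',z')=\sum_s\langle u_s-p_s,\ a_s'p_s-z_s'\rangle.$$
At the center,
$$f(a,z)=-\sum_sa_s\|u_s-p_s\|^2<-\varepsilon^2/32.$$
For $\bar p=P(u)$, (3) and (7) give $\sum_s\alpha_s\langle u_s-\bar p_s,\bar p_s-x_s^*\rangle\ge0$. Since $\|u_s\|\le2$, replacing $\bar p$ by $p$ changes each inner product by at most $4\rho$. So $f(v^*)\ge-4m\sigma$. The gradient of $f$ has norm at most $3\sqrt{2m}\le5m$. Therefore
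$$f\ge-9m\sigma>-\varepsilon^2/32\quad\text{on }B,$$
and the cut $f\ge f(a,z)$ retains $B$.

In dimension $q=m+n$, each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2q+2)}$ and takes $O(q^2)$ operations [7, Chapter 3]. All the ellipsoids contain $B$, so there are at most $2q(q+1)\ln(2\kappa\sqrt m/\sigma)$ cuts. The cost of computing $p$ follows from (4). □

**Theorem 3.** *Let $\dim X=n$ and let $G$ be relatively monotone with arbitrary unknown weights. There is an absolute constant $C_0$ such that, if $\delta\le LDe^{-C_0m\ell}$, a deterministic method finds an $\varepsilon$-solution with $O(n^2m^2\ell^2)$ evaluations and projections and $O(n^4m\ell^2)$ arithmetic operations.*

**Proof.** Fix $c\in K$. Put $\mu=\varepsilon/(2D)$ and $F(x)=G(x)+\mu(x-c)$. The mapping $F$ is $2L$-Lipschitz, and every $\varepsilon/2$-solution for $F$ is an $\varepsilon$-solution for $G$. By Lemma 4, $F$ is relatively monotone with weights $\beta$ such that
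$$\kappa(\beta)\le\kappa:=(2mQ)^{2(m-1)}.$$
Since $K$ is compact, the VI with mapping $F$ has a solution $x^*$. It satisfies (7) for $F$ and $\beta$. The number $\kappa$ is known and $\ln\kappa\le2m\ell$, so Lemma 5 gives the result. □

**Corollary 1.** *Let $\dim X=n$, let $G$ be relatively pseudomonotone, and let a bound $\kappa\ge\kappa(\alpha)$ be given. Then the conclusion of Lemma 5 holds for $\delta\le LD/(600m\kappa Q^2)$.*

**Proof.** By Definition 2(b), every solution of (1) satisfies (7). □

In contrast to Theorem 3, the dependence on the weights cannot be removed here. To show this, let $K=[0,1]^m$ and $\Lambda=64^m$. Take functions $f_s:[0,1]^{s-1}\to[0,1]$ that are $\Lambda$-Lipschitz in the maximum norm; in particular, $f_1$ is a constant. For $0<\eta\le1$, define
$$\chi_0(t)=\min\{1,(2-8|t|)_+\},\qquad\chi(t)=\max\{\eta,\chi_0(t)\},$$
$$h_s(x)=x_s-f_s(x_{<s}),\qquad G_s(x)=h_s(x)\prod_{t>s}\chi(h_t(x)).\tag{8}$$
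Each $G_s$ is $16m\Lambda$-Lipschitz, so we may take $L=16m^2\Lambda$.

**Lemma 6.** *There are weights $\alpha$, depending only on $m$ and $\eta$, such that every mapping (8) is relatively pseudomonotone with $\beta=\alpha$.*

**Proof.** Consider the following property of a continuous mapping $F$ on a cube: there are $c>0$ and $C\ge0$ such that, for all $x,y$,
$$\langle F(x)-F(y),\Delta\rangle\ge c\|\Delta\|^2-CA^2,\qquad\text{where }\Delta=x-y,\ A=\langle F(y),\Delta\rangle.\tag{9}$$

(i) *Property (9) implies pseudomonotonicity.* For $\Delta\ne0$, let $g(t)=\langle F(y+t\Delta),\Delta\rangle$. By (9), if $g(t)=0$ then $g(t')>0$ for $t<t'\le1$. By continuity, $g(0)\ge0$ therefore implies $g(1)\ge0$.

(ii) *Property (9) is preserved on multiplying $F$ by a $B$-Lipschitz function $\varphi$ with values in $[\eta,1]$.* Indeed,
$$\langle\varphi(x)F(x)-\varphi(y)F(y),\Delta\rangle\ge\eta c\|\Delta\|^2-CA^2-B\|\Delta\||A|\ge\frac{\eta c}2\|\Delta\|^2-\Big(C+\frac{B^2}{2\eta c}\Big)A^2,$$
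and $A^2\le\eta^{-2}\langle\varphi(y)F(y),\Delta\rangle^2$.

(iii) *Let $\psi(x,\xi)$ be $B$-Lipschitz with $|\psi|\le B$, and let $\psi(x,\xi)-\xi$ be nondecreasing in $\xi$. Then $(F(x),a\psi(x,\xi))$ has property (9) for all small $a>0$.* For two points $(x,\xi)$ and $(y,\zeta)$, put $\tau=\xi-\zeta$ and $A'=A+a\psi(y,\zeta)\tau$. Then $A^2\le2A'^2+2a^2B^2\tau^2$. The left side of (9) for the new mapping is at least
$$c\|\Delta\|^2-CA^2+a\tau^2-aB\|\Delta\||\tau|\ \ge\ \frac c2\|\Delta\|^2+a\Big(1-aB^2\big(2C+\tfrac1{2c}\big)\Big)\tau^2-2CA'^2.$$
This proves the assertion.

Now put $\alpha_1=1$, $F^1=h_1$, and
$$F^s=\chi(h_s)\,\big(F^{s-1},\ \alpha_sh_s/\chi(h_s)\big),\qquad s=2,\dots,m.$$
The function $t/\chi(t)-t$ is nondecreasing and Lipschitz on $[-1,1]$. By (iii) and (ii), we can choose $\alpha_2,\dots,\alpha_m$ successively so that each $F^s$ has property (9). All the constants involved depend only on $m$ and $\eta$. Since $F^m=(\alpha_sG_s)_{s\in M}$, the result follows from (i). □

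**Theorem 4.** *Let $K=[0,1]^m$, $L=16m^264^m$ and $\varepsilon=1/8$, so that $n=m$ and $\ell=O(m)$. For every $\delta>0$ there are weights $\alpha$ with the following property. Suppose a deterministic method finds an $\varepsilon$-solution for every $L$-Lipschitz mapping that is relatively pseudomonotone with $\beta=\alpha$, and for every $\delta$-oracle. Then it makes at least $2^m-1$ evaluations in the worst case.*

**Proof.** Take $\eta=\min\{1,\delta/m\}$ and the weights from Lemma 6. Define $\tilde G$ by (8) with $\chi_0$ in place of $\chi$. If $\tilde G_s(x)\ne G_s(x)$, then $|G_s(x)|\le\eta$ and $\tilde G_s(x)$ lies between $0$ and $G_s(x)$. So $\tilde G$ is a $\delta$-oracle.

Since $f_s$ takes values in $[0,1]$, we have $r_s(x)=|G_s(x)|$, also when $x_s\in\{0,1\}$. By downward induction on $s$, every $\varepsilon$-solution satisfies
$$|h_s(x)|\le1/8\qquad\forall s\in M.\tag{10}$$

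(i) *We construct the functions $f_s$ during the run.* Put $\sigma_s=64^{-s}$. All distances below are in the maximum norm. We keep each $f_s$ defined on a finite set, with values in $[0,1]$ and Lipschitz constant $1/\sigma_s$.

Given a query $x$, assign $f_s(x_{<s})$ for $s=m,m-1,\dots$ as follows.

- If $x_{<s}$ is at distance at least $\sigma_s$ from all points where $f_s$ is already defined, assign whichever of $0,1$ is farther from $x_s$. Then $|h_s(x)|\ge1/2$.
- Otherwise, assign any value in $[0,1]$ that preserves the Lipschitz constant. Such a value exists by McShane's extension formula.

Stop at the first $s$ with $|h_s(x)|\ge1/4$, if there is one. Then $\tilde G_t(x)=0$ for $t<s$, so the assigned values determine $\tilde G(x)$.

Treat the output of the method as one more query. At the end, extend each $f_s$ to its whole cube with the same Lipschitz constant and values in $[0,1]$. The resulting instance is consistent with all the answers.

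Let $Z_s$ be the set of queries with $|h_t|<1/4$ for all $t\ge s$, and let $Z_{m+1}$ be the set of all queries. Values of $f_s$ were assigned exactly at the queries in $Z_{s+1}$. By (10), the output belongs to $Z_1$.

(ii) *For each $y\in Z_s$, $s\le m$, there is $z\in Z_{s+1}$ with*
$$\|z_{<s}-y_{<s}\|_\infty\le2\sigma_s,\qquad\|z_{\le s}-y_{\le s}\|_\infty\ge\sigma_s/8.$$
Let $z$ be the earliest query in $Z_{s+1}$ that satisfies the first inequality. It exists because $y$ is such a query. If $\|z_{<s}-y_{<s}\|_\infty\ge\sigma_s/8$, we are done.

Otherwise, $z_{<s}$ is at distance more than $\sigma_s$ from all earlier points where $f_s$ was assigned. Hence $|h_s(z)|\ge1/2$. Since $|h_s(y)|<1/4$ and $|f_s(z_{<s})-f_s(y_{<s})|<1/8$, we get $|z_s-y_s|>1/8\ge\sigma_s/8$.

(iii) *For each $y\in Z_s$, at least $2^{m+1-s}$ distinct queries $x$ satisfy $\|x_{<s}-y_{<s}\|_\infty\le3\sigma_s$.* This is clear for $s=m+1$. For $s\le m$, apply the assertion for $s+1$ to $y$ and to the point $z$ from (ii). The two resulting sets of queries are disjoint because $6\sigma_{s+1}<\sigma_s/8$. Their members satisfy the required bound because $2\sigma_s+3\sigma_{s+1}\le3\sigma_s$.

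Taking $s=1$, we find at least $2^m$ distinct queries, including the output. □

## 5. Applications

Consider a game in which player $s$ chooses $x_s\in K_s$ to minimize a loss $\phi_s(x)$ that is convex and differentiable in $x_s$. Put $G_s=\nabla_{x_s}\phi_s$. By (2) and convexity, no player can gain more than $\varepsilon D$ by deviating from an $\varepsilon$-solution. Theorems 1 and 3 and Remark 1 give the following result.

**Corollary 2.** *Suppose $G$ is $L$-Lipschitz and satisfies Rosen's condition, even in the non-strict form of Definition 2(a), for some weights. Then the players reach an $\varepsilon D$-Nash equilibrium in $O(mQ\ell^2)$ rounds, each observing only their own gradient. In finite dimension, such an equilibrium can be computed within the bounds of Theorem 3. Neither procedure uses the weights.*

Because the bounds are uniform in the weights, they also cover limiting cases in which no weights exist.

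**Example 1.** Suppose that, in some unknown order of the blocks, $G_s$ depends only on $x_1,\dots,x_s$ and is monotone in $x_s$. With $d=|x-y|$, we have
$$\langle G_s(x)-G_s(y),x_s-y_s\rangle\ge-Ld_s\sum_{t<s}d_t.$$
For $0<\mu\le L$, put $\theta=\mu/(mL)$ and $\alpha_s=\theta^{2s}$. Then
$$L\sum_{t<s}\alpha_sd_sd_t\le L\theta\sum_{t<s}\sqrt{\alpha_s\alpha_t}\,d_sd_t\le\mu\sum_s\alpha_sd_s^2.$$
So $G+\mu I$ is relatively monotone. Take $\mu=\varepsilon/(2D)$ and apply Theorem 1 or 3 to $G(x)+\mu(x-c)$ with accuracy $\varepsilon/2$. This solves the original problem with bounds of the same order.

**Example 2.** Let $G=I-T$ be Lipschitz, and let $\nu(|T(x)-T(y)|)\le\nu(|x-y|)$ for some monotone norm $\nu$. If $w$ is a nonnegative subgradient of $\nu$ at $d=|x-y|$, the sum in Definition 3 is at least
$$\nu(d)-w\cdot|T(x)-T(y)|\ge0.$$
Thus Theorem 1 applies without knowledge of $\nu$. With weighted maximum norms, this gives nonlinear analogues of the affine $M$-mappings discussed in [8].

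## 6. Conclusions

For Lipschitz VIs over bounded product sets, relative monotonicity can be exploited without finding the weights. In high dimension its cost, compared with monotonicity, is a factor $\min\{m,1+\ln\kappa\}$ up to logarithms. In finite dimension, polynomial solvability holds uniformly in the weights. Relative pseudomonotonicity does not share this last property for deterministic methods working at a fixed absolute accuracy.

Two questions remain open. Theorems 1 and 2 differ by a factor $O(\ell^2)$. Also, Theorem 4 relies on the errors of the oracle. We do not know whether exact values permit a polynomial bound for relatively pseudomonotone VIs that is independent of the unknown weights.

## References

[1] S. Adly, H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, SIAM J. Optim. 30 (2020) 2134–2162.

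[2] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] Q.H. Ansari, Z. Khan, Relatively B-pseudomonotone variational inequalities over product of sets, J. Inequal. Pure Appl. Math. 4 (1) (2003) Article 6.

[4] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[5] A. Davydov, S. Jafarpour, A.V. Proskurnikov, F. Bullo, Non-Euclidean monotone operator theory and applications, J. Mach. Learn. Res. 25 (2024).

[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: Conference on Learning Theory, 2020.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

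[8] I.V. Konnov, Relatively monotone variational inequalities over product sets, Oper. Res. Lett. 28 (2001) 21–26.

[9] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, J. Ziani, Linear last-iterate convergence rates for optimistic learning in harmonic games, arXiv:2610.18560.

[10] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[11] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: International Conference on Machine Learning, 2022.

[12] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[13] J.B. Rosen, Existence and uniqueness of equilibrium points for concave n-person games, Econometrica 33 (1965) 520–534.

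[14] T. Tsuchiya, H. Luo, S. Ito, Scale-invariant fast convergence in games, arXiv:2602.11857.

[15] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems, 2016.
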